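\documentclass[10pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\allowdisplaybreaks[4]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ELB}{\mathrm{ELB}}
\DeclareMathOperator{\ep}{ep}
\DeclareMathOperator{\mep}{mep}
\DeclareMathOperator{\gep}{gep}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\av}{av}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}
\title{Testing exchangeability of binary data against Markov alternatives of high order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  We find how high the order of a Markov alternative can be
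  when exchangeability is tested on $N$ binary observations.
  Fix $\delta\in(0,\ln2)$ and consider the time-homogeneous Markov measures of order $k$
  against which e-power $\delta N$ would be available if the measure were known.
  For large $N$ and $N^{1+\delta}\le2^k\le N^2/(\ln N)^{101}$,
  the e-power that one e-variable can guarantee against all of them
  is $N^22^{-k}$, to within a polylogarithmic factor.
  The e-variable attaining this counts repeated words,
  does not depend on $k$, and needs neither stationarity nor mixing.
  The critical order is therefore asymptotic to $2\log_2N$.
  Vovk's quasi-universal e-variable, with Rissanen's weights, reaches only half of it.
  For each $c\in(1,2)$ there are rapidly mixing chains of order $\lceil c\log_2N\rceil$
  under which it is at most $1+o(1)$ in probability,
  although e-values $\exp(N^{2-c-o(1)})$ are attainable.
\end{abstract}

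\section{Introduction}

Vovk \cite{Vovk} tests the exchangeability of $N$ binary observations
by a likelihood ratio whose alternative is the uniform mixture of first-order Markov chains.
In \cite[Appendix~B]{Vovk} he proposes to make the test ``quasi-universal''
by also mixing over the order $k$ of the chain, with slowly decreasing weights.
Every fixed order is then covered eventually.
We ask how many orders are covered at a given horizon $N$,
and how many could be covered by any test.

The usual guarantees for mixture methods,
such as those of Ramdas et al.\ \cite[Sects.~2.5--2.6]{Ramdas}
and of tests based on universal codes \cite{Ryabko},
charge for learning the $2^k$ transition probabilities.
They become vacuous when $2^k$ is much larger than $N$.
General identity tests for a Markov chain observed along one trajectory
\cite{Daskalakis,Cherapanamjeri,Wolfer}
also use at least as many observations as there are states.
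For independent observations, on the other hand,
counting coincidences detects non-uniformity on $2^k$ points
from about $2^{k/2}$ observations \cite{Goldreich,Paninski}.
If a chain is known to mix rapidly, one can thin its trajectory and apply that result.
An arbitrary chain, however, can produce too few repetitions (as a de Bruijn cycle does)
or too many, and it is conceivable that it could balance the two effects.
Our main result says that it cannot.
We know of no earlier guarantee for $2^k\gg N$ that is free of mixing assumptions.

Section~\ref{sec:setting} defines the e-power that can be guaranteed against a given order.
In Sect.~\ref{sec:limit} we bound it by $N^22^{-k}$,
adapting the standard birthday argument to noisy shift registers.
In Sect.~\ref{sec:construction} we construct an e-variable,
and in Sect.~\ref{sec:power} we prove that it attains this bound,
in the range of orders given in the abstract,
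to within a polylogarithmic factor
(Theorem~\ref{thm:main} and Corollary~\ref{cor:minimax}).
Section~\ref{sec:quasi} shows that shift registers with a small bias
defeat the quasi-universal e-variable at all orders $c\log_2N$, $1<c<2$
(Theorem~\ref{thm:quasi}).
Section~\ref{sec:conclusion} lists open questions.

\section{Markov alternatives of high order}
\label{sec:setting}

The data sequence is $z=(z_1,\dots,z_N)\in\{0,1\}^N$,
the number of 1s in it is $N_1=t_E(z)$,
and $U$ is the uniform probability measure on $\{0,1\}^N$.
We write $\log$ for the binary logarithm and set $L:=\ln N$.
Entropy $H$ is measured in nats,
and $H(\theta)$ is the entropy of a bit with mean $\theta$.
Substrings are contiguous.
Throughout, $N$ is sufficiently large.
Constants in asymptotic notation depend only on the parameters that are declared fixed.

Following \cite[Sects.~2--3]{Vovk},
an \emph{exchangeability e-variable} is a function $E\ge0$
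whose mean over every level set of $t_E$ is at most 1.
Its \emph{e-power} under a probability measure $P$ is $\ep_P(E):=\E_P\ln E$.
By \cite[Lemma~3.2]{Vovk}, the maximum e-power $\mep(P)$ is attained by
\begin{equation}\label{eq:optimal}
  E_P(z):=\frac{\ELB_P(z)}{P(t_E^{-1}(N_1))},
  \qquad\text{where}\quad
  \ELB_P(z):=\binom{N}{N_1}P(z)
\end{equation}
is the exchangeability lower benchmark for $P$.
As $N_1$ has entropy at most $\ln(N+1)$,
\begin{equation}\label{eq:ELB}
  \mep(P)-\ln(N+1)\le\ep_P(\ELB_P)\le\mep(P).
\end{equation}

We call $P$ \emph{Markov of order $k$} if there is $\pi:\{0,1\}^k\to[0,1]$ such that
\[
  P(z_n=1\mid z_1,\dots,z_{n-1})=\pi(z_{n-k},\dots,z_{n-1})
  \quad\text{for all $n>k$.}
\]
The distribution of the first $k$ bits is arbitrary,
and the chain may be reducible or periodic.
Such a $P$ is also Markov of every higher order.
The \emph{guaranteed e-power} is
\[
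  \gep(k,\delta)
  :=
  \sup_E\,\inf\{\ep_P(E):\text{$P$ is Markov of order $k$, }\mep(P)\ge\delta N\},
\]
where $E$ ranges over the exchangeability e-variables.

One elementary fact will be used repeatedly.
Let the bits be IID, let $B(w)$ be the probability of a word $w$,
and let $W\subseteq\{0,1\}^j$.
For the substrings of length $j$ at two given distinct positions,
overlapping or not,
\begin{equation}\label{eq:coincide}
  B(\text{they coincide and belong to $W$})\le\max_{w\in W}B(w).
\end{equation}
Indeed, given the bits preceding the later substring,
exactly one of its values produces a coincidence.
For the same reason, the probability of a coincidence under $U$ is exactly $2^{-j}$.

\section{A limit for all e-variables}
\label{sec:limit}

Fix $\epsilon\in(0,1/2)$ and let $2\le k\le3\log N$.
For $f:\{0,1\}^{k-1}\to\{0,1\}$ define $P_f$ as follows.
The first $k$ bits are uniform, and
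\[
  z_n:=z_{n-k}\oplus f(z_{n-k+1},\dots,z_{n-1})\oplus\xi_n,
  \qquad n>k,
\]
where $\oplus$ is addition modulo 2
and the $\xi_n$ are independent bits equal to 0 with probability $1/2+\epsilon$.
This is a nonsingular shift register \cite{Golomb} with noise.
Its transition matrix $\Pi$ on $\{0,1\}^k$ is doubly stochastic.
Hence $P_f$ is stationary, and substrings of length at most $k$ are uniformly distributed.

\begin{lemma}\label{lem:mixing}
  There is an integer $t_0=\Theta(L^3)$ such that
  $\lvert2^k\Pi^t(v,v')-1\rvert\le N^{-10}$
  for all $f$, $v$, $v'$, and $t\ge t_0$.
\end{lemma}

In particular, substrings separated by gaps of length at least $2t_0$
are independent under $P_f$ to within a factor of $1\pm N^{-10}$ per gap.

\begin{proof}
  All norms are $L^2$ norms w.r.\ to uniform measures.
  For a function $g$ on $\{0,1\}^k$ and $u\in\{0,1\}^{k-1}$,
  set $g_{\pm}(u):=(g(u0)\pm g(u1))/2$ and $\Pi_0g(xu):=g_+(u)$.
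  Then
  \[
    \Pi g(xu)=g_+(u)+2\epsilon(-1)^{x+f(u)}g_-(u).
  \]
  Since $\lVert g\rVert^2=\lVert g_+\rVert^2+\lVert g_-\rVert^2$
  and $\lVert\Pi g\rVert^2=\lVert g_+\rVert^2+4\epsilon^2\lVert g_-\rVert^2$,
  \[
    \lVert(\Pi-\Pi_0)g\rVert^2=b\,(\lVert g\rVert^2-\lVert\Pi g\rVert^2),
    \qquad b:=\frac{4\epsilon^2}{1-4\epsilon^2}.
  \]
  If $g$ has mean zero, then $\Pi_0^kg=0$, and so
  $\Pi^kg=\sum_{i<k}\Pi_0^{k-1-i}(\Pi-\Pi_0)\Pi^ig$.
  By the Cauchy--Schwarz inequality,
  $\lVert\Pi^kg\rVert^2\le kb\,(\lVert g\rVert^2-\lVert\Pi^kg\rVert^2)$.
  Thus every $k$ steps multiply $\lVert g\rVert^2$ by at most $1-1/(1+kb)$.
  After $O(L^3)$ steps the operator norm on the functions with mean zero
  is at most $2^{-k}N^{-10}$, which gives the claim.
\end{proof}

Let $\bar P$ be the average of $P_f$ over all $f$.
Call a step $n>k$ \emph{stale}
if the argument of $f$ at this step has been its argument at an earlier step.
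Under $\bar P$, the bit $z_n$ is conditionally uniform given the past
unless step $n$ is stale.
So $\bar P$ agrees with $U$ until the first stale step.

\begin{lemma}\label{lem:stale}
  The expected number of stale steps under $\bar P$
  is at most $(1+o(1))N^22^{-k}$.
\end{lemma}

\begin{proof}
  Two steps at distance at least $3t_0$ have the same argument
  with probability at most $2^{1-k}(1+N^{-10})$,
  and there are at most $N^2/2$ such pairs.
  By stationarity, the probability that a given step
  repeats the argument of one of the previous $3t_0$ steps
  is at most the probability of a stale step among $k+1,\dots,k+3t_0+1$.
  The latter is the same under $\bar P$ and $U$,
  and so is $O(t_0^22^{-k})$.
  Finally, $Nt_0^2=o(N^2)$.
\end{proof}

\begin{proposition}\label{prop:limit}
  Let $d:=\ln2-H(1/2+\epsilon)$.
  Uniformly in $f$ and in $2\le k\le3\log N$,
  we have $N^{-1}\ln\ELB_{P_f}\to d$ in $P_f$-probability
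  and $\mep(P_f)/N\to d$.
  However, for every exchangeability e-variable $E$ and every $\alpha>0$,
  \[
    \min_f\ep_{P_f}(E)\le N^22^{-k},
    \qquad
    \min_fP_f(E\ge1/\alpha)\le\alpha+N^22^{-k}.
  \]
\end{proposition}

Since the Markov classes are nested,
no test has nontrivial power against all these alternatives when $2^k/N^2\to\infty$.

\begin{proof}
  The law of large numbers for the $\xi_n$ gives $N^{-1}\ln P_f(z)\to-H(1/2+\epsilon)$.
  Lemma~\ref{lem:mixing} gives $\Var N_1=O(Nt_0)$, and so $N_1/N\to1/2$.
  This proves the first limit.
  The second follows from \eqref{eq:ELB},
  as $N^{-1}\ln\ELB_{P_f}$ is bounded.

  The measure $U$ is exchangeable, so $\E_UE\le1$.
  By Jensen's inequality, $\ep_{\bar P}(E)\le\KL(\bar P\,\|\,U)$.
  In the chain rule for this divergence only stale steps contribute,
  each at most $\ln2$,
  and Lemma~\ref{lem:stale} bounds the total by $N^22^{-k}$.
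  The total variation distance between $\bar P$ and $U$
  is at most the $U$-probability of a stale step,
  which is at most $N^22^{-k}$.
  Markov's inequality under $U$ now gives the last claim.
\end{proof}

\section{An e-variable that counts repeated words}
\label{sec:construction}

In this and the next section we fix $\delta\in(0,\ln2)$
and $\beta\in(0,1/2)$ with $H(\beta)<\delta$.
An order $k\ge1$ is \emph{admissible} if $2^k\le N^2L^{-101}$.
For an admissible $k$ set
\begin{gather*}
  r_k:=\min\bigl(N^{1-\delta},N^22^{-k}L^{-100}\bigr),\\
  \gamma:=L^{-5},
  \qquad
  T:=\lfloor NL^{-41}\rfloor,
  \qquad
  M:=\max\bigl(2^k/\gamma,N^{1+\delta/2}\bigr).
\end{gather*}
Then $r_k\ge L$ and $M/T^2=O(L^{-14})$.
We have not tried to optimize the powers of $L$.

Let $\theta\in[\beta,1-\beta]$,
and let $B=B_\theta$ be the IID measure with probability $\theta$ of 1.
Let $\kappa=\kappa(k,\theta)$ be the least integer $\kappa\ge k$
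for which the words $v\in\{0,1\}^\kappa$ with $B(v)>1/N$
have total probability at most $\gamma$.
Since $B(v)\le(1-\beta)^\kappa$, we have $\kappa=O(L)$.
Set
\[
  V:=\{v\in\{0,1\}^\kappa:1/M\le B(v)\le1/N\}.
\]

\begin{lemma}\label{lem:V}
  $B(V)\ge1-2\gamma$.
\end{lemma}

\begin{proof}
  If $\kappa=k$, the words with $B(v)<1/M$
  have total probability at most $2^k/M\le\gamma$.
  Let $\kappa>k$.
  For a random word of length $\kappa-1$ or $\kappa$,
  Hoeffding's inequality shows that $-\ln B(v)$
  is within $L^{2/3}$ of its mean with probability at least $1-\gamma$.
  The minimality of $\kappa$ then gives $(\kappa-1)H(\theta)\le L+L^{2/3}$.
  For length $\kappa$ we obtain $-\ln B(v)\le L+2L^{2/3}+1\le\ln M$
  with probability at least $1-\gamma$.
\end{proof}

For $w\in\{0,1\}^{\kappa+1}$,
let $w^-$ and $w^+$ be its prefix and suffix of length $\kappa$.
A transition from $w^-$ to $w^+$ is a \emph{shift}.
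Let $W_1$ consist of the $w$ with $w^-\in V$,
and let $W_2$ consist of the $w$ with exactly one of $w^-,w^+$ in $V$.
By Lemma~\ref{lem:V}, $B(W_2)\le4\gamma$.

A \emph{path} is a sequence $x=(x_0,\dots,x_T)$ of elements of $\{0,1\}^\kappa$.
A word $v$ of length $\kappa$ occurs in $x$ at time $s$ if $x_s=v$.
A word $w$ of length $\kappa+1$ occurs at time $s$ if $(x_s,x_{s+1})=(w^-,w^+)$.
A binary string of length $T+\kappa$
is identified with the path formed by its substrings of length $\kappa$.

Give each word $w$ the \emph{weight} $1/(T^2B(w))$.
For a pair of paths and a set $W$ of words,
let $A(W)$ be the total weight of the words in $W$ that occur in both paths,
each word being counted once.
Let $A^*$ be the total weight of the words in $V$
that occur in both paths and at least three times in all.
The pair is \emph{$\theta$-typical} if
\begin{equation}\label{eq:typical}
  A^*\le\gamma
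  \quad\text{and}\quad
  \lvert A(W)-B(W)\rvert\le\gamma
  \text{ for }W=V,W_1,W_2.
\end{equation}
In particular, the paths in a typical pair have a common element.
Comparing coincidence counts at two consecutive word lengths
is the idea of Good's serial test \cite{Good};
\eqref{eq:typical} is a truncated two-sample form of it.

We say that $z$ \emph{fails at order $k$}
if $\theta:=N_1/N$ belongs to $[\beta,1-\beta]$
and some two disjoint substrings of $z$ of length $T+\kappa(k,\theta)$
form a pair that is not $\theta$-typical.
Our e-variable is
\begin{equation}\label{eq:R}
  R(z):=\frac12+\sum_{k\text{ admissible}}e^{r_k}\,\one\{\text{$z$ fails at order $k$}\}.
\end{equation}
It can be evaluated in a polynomial number of arithmetic operations.

\begin{proposition}\label{prop:valid}
  For large $N$, $R$ is an exchangeability e-variable.
\end{proposition}

\begin{proof}
  Fix $k$ and $\theta$, and generate two strings of length $T+\kappa$ independently from $B$.
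  Let $W\in\{V,W_1,W_2\}$, so that $\beta/M\le B(w)\le1/N$ on $W$.
  Let $n_w$ be the number of occurrences of $w$ in one string,
  and set $p_w:=\Prob(n_w\ge1)$.
  Then $\E n_w=T'B(w)$, where $T'\in\{T,T+1\}$, and
  \[
    0\le T'B(w)-p_w\le\E\binom{n_w}{2},
    \qquad
    \sum_{w\in W}\E\binom{n_w}{2}=O(T^2/N),
  \]
  the last bound coming from \eqref{eq:coincide}.
  Therefore
  \begin{gather*}
    \E A(W)=\sum_{w\in W}\frac{p_w^2}{T^2B(w)}=B(W)+O(T/N),\\
    \E A^*\le\sum_{v\in V}\frac{2p_v\Prob(n_v\ge2)}{T^2B(v)}=O(T/N),
  \end{gather*}
  and $T/N=o(\gamma)$.

  We use the following inequality of McDiarmid and Reed \cite{McDiarmid}.
  Let $g\ge0$ be a function of independent variables,
  and let $g_i$ be its minimum over the $i$th variable.
  If $g-g_i\le1$ for all $i$ and $\sum_i(g-g_i)\le ag$, where $a\ge1$, then
  \[
    \Prob(\lvert g-\E g\rvert\ge x)\le2\exp\Bigl(-\frac{x^2}{2a(\E g+x)}\Bigr),
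    \qquad x>0.
  \]
  Take $g$ to be $A(W)$ or $A^*$ multiplied by $\beta T^2/(M(\kappa+1))$.
  Each word then contributes at most $1/(\kappa+1)$.
  For each counted word choose two or three occurrences that witness its being counted.
  Changing a bit can remove only words whose witnesses cover that bit,
  and there are at most $\kappa+1$ of them.
  The witnesses of one word cover at most $3(\kappa+1)$ bits.
  So the inequality applies with $a=3(\kappa+1)$,
  and the pair is atypical with probability at most
  \[
    8\exp\bigl(-\Omega(\gamma^2T^2/(M\kappa^2))\bigr)
    \le
    \exp(-\Omega(r_kL)).
  \]

  There are at most $N^2$ pairs of substrings.
  If $\theta N$ is an integer,
  the uniform measure on $t_E^{-1}(\theta N)$ is at most $(N+1)B_\theta$.
  Since $r_k\ge L$, the fraction of each level set of $t_E$ that fails at order $k$
  is at most $e^{-r_k}/N$.
  There are fewer than $N/2$ admissible orders.
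\end{proof}

\section{E-power against arbitrary Markov measures}
\label{sec:power}

The following theorem says that, on data from a Markov measure $P$,
the e-variable $R$ is almost always large
when the benchmark that knows $P$ is exponentially large.

\begin{theorem}\label{thm:main}
  Fix $\delta\in(0,\ln2)$ and define $R$ by \eqref{eq:R}.
  For all large $N$, all $k$ with $2^k\le N^2L^{-101}$,
  and all Markov measures $P$ of order $k$,
  \[
    P\bigl(\ln\ELB_P\ge\delta N\text{ and }\ln R<r_k\bigr)\le1/L.
  \]
\end{theorem}

We will deduce it from two lemmas.
The first treats two independent stationary paths.
The second extracts such paths from the single data sequence.

\subsection*{Two independent paths}

For a stationary distribution $\mu$,
the expected weighted number of coincidences is about $\sum_v\mu(v)^2/B(v)$.
This expectation may be due to rare pairs of paths with many common words,
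and so typicality does not bound it.
The proof separates the coincidences that are actually observed from the rest,
and then shows that the observed ones account for almost all of $\mu$.

\begin{lemma}\label{lem:rigidity}
  Let $k$ be admissible and $\theta\in[\beta,1-\beta]$.
  Let $X$ and $Y$ be independent paths of the same stationary Markov chain on $\{0,1\}^\kappa$.
  Suppose that from each state the chain makes a shift with probability at least $1-\gamma$,
  and that all other transitions lead to one state $v_0$.
  Let $\mu(w)$ be the probability that the word $w$ occurs in $X$ at time 0.
  If $(X,Y)$ is $\theta$-typical with probability at least $1-\gamma$, then
  \[
    \sum_{w\in\{0,1\}^{\kappa+1}}\lvert\mu(w)-B(w)\rvert=O(L^{-1/4}).
  \]
\end{lemma}

\begin{proof}
  Let $I_{s,t}$ be the indicator of the following event:
  $A(V)\le2$, and $X_s=Y_t$ is a word in $V$ that has no other occurrences in $X$ or $Y$.
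  For $v\in\{0,1\}^\kappa$ set
  \[
    a_{s,t}(v):=\E(I_{s,t}\mid X_s=Y_t=v),
    \qquad
    F_{s,t}(v):=\frac{\mu(v)}{B(v)}a_{s,t}(v),
  \]
  with $a_{s,t}(v):=0$ if $\mu(v)=0$.
  We write $\av$ for $T^{-2}$ times the sum over all $(s,t)$
  for which the summand is defined.
  Norms without subscripts are those of $L^2(B)$.

  \emph{Step 1: the numbers $a_{s,t}(v)$ are mostly close to 0 or 1.}
  By \eqref{eq:typical} and Lemma~\ref{lem:V},
  \begin{equation}\label{eq:first}
    \av\sum_v\frac{\mu(v)^2}{B(v)}a_{s,t}(v)
    =
    \E\bigl[(A(V)-A^*)\one\{A(V)\le2\}\bigr]
    \ge1-O(\gamma).
  \end{equation}
  We claim that
  \begin{equation}\label{eq:zero-one}
    \av\sum_v\frac{\mu(v)^2}{B(v)}a_{s,t}(v)(1-a_{s,t}(v))\le12\gamma.
  \end{equation}
  Given $X_s=Y_t=v$, the four pieces of $X$ and $Y$
  before and after these times are independent.
  By the Efron--Stein inequality \cite[Theorem~3.1]{Boucheron},
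  $a_{s,t}(v)(1-a_{s,t}(v))$ is at most the sum, over the four pieces,
  of the conditional probability
  that resampling the piece changes $I_{s,t}$ from 0 to 1.

  Consider the piece of $X$ after time $s$.
  Resampling it can produce the value 1 only if $X_s=Y_t\in V$ and
  \begin{itemize}
  \item
    $s$ is the first occurrence of this word in $X$, and $t$ is its only occurrence in $Y$;
  \item
    the words of $V$ common to $(X_0,\dots,X_s)$ and $Y$ have total weight at most 2.
  \end{itemize}
  For given $X$ and $Y$, the pairs $(s,t)$ with these properties carry distinct words.
  Looking at the largest such $s$, we see that these words have total weight at most 2.
  If $(X,Y)$ is typical, those of them with $I_{s,t}=0$ are counted in $A^*$.
  So this piece contributes at most $2\gamma$ to \eqref{eq:zero-one} through atypical pairs
  and at most $\gamma$ through typical pairs.
  The other three pieces are symmetric, which proves \eqref{eq:zero-one}.

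  Subtracting \eqref{eq:zero-one} from \eqref{eq:first} gives
  \begin{equation}\label{eq:F}
    \av\lVert F_{s,t}\rVert^2\ge1-O(\gamma).
  \end{equation}
  Each value of $s$, of $t$, or of $v$
  appears in at most one coincidence with $I_{s,t}=1$.
  Hence
  \begin{equation}\label{eq:single}
    \text{a single $s$, $t$, or $v$ contributes at most $M/T^2$ to $\av\lVert F_{s,t}\rVert^2$.}
  \end{equation}
  Note that $\kappa M/T^2=o(\gamma)$.

  \emph{Step 2: one transition.}
  For $s,t<T$ and $w\in\{0,1\}^{\kappa+1}$ set
  \[
    G_{s,t}(w):=\frac{\mu(w)}{B(w)}a_{s,t}(w^-),
    \qquad
    G'_{s,t}(w):=\frac{\mu(w)}{B(w)}a_{s+1,t+1}(w^+).
  \]
  For an array of random variables $Z=(Z_{s,t})_{s,t<T}$ define a seminorm by
  \[
    \lVert Z\rVert_*^2
    :=
    \av\sum_w\frac{\E\bigl[Z_{s,t}^2\,
      \one\{\text{$w$ occurs in $X$ at $s$ and in $Y$ at $t$}\}\bigr]}{B(w)}.
  \]
  Let $I$, $I'$, $a$, $a'$ be the arrays with entries
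  $I_{s,t}$, $I_{s+1,t+1}$, $a_{s,t}(X_s)$, $a_{s+1,t+1}(X_{s+1})$.
  Then
  \[
    \lVert a\rVert_*^2=\av\lVert G_{s,t}\rVert^2,
    \qquad
    \lVert a-a'\rVert_*^2=\av\lVert G_{s,t}-G'_{s,t}\rVert^2.
  \]
  Since $B(w)\ge\beta B(w^\pm)$,
  \eqref{eq:zero-one} shows that
  $\lVert I-a\rVert_*^2$ and $\lVert I'-a'\rVert_*^2$ are $O(\gamma)$.

  Next we bound $\lVert I\rVert_*^2$ and $\lVert I-I'\rVert_*^2$.
  For any $X$ and $Y$, the coincidences with $I_{s,t}=1$ carry distinct words $w$,
  of total weight at most $2/\beta$.
  The same holds for those with $I'_{s,t}=1$.
  So atypical pairs contribute $O(\gamma)$ to both quantities.
  For a typical pair, the words with $I_{s,t}=1$ have total weight at most $A(W_1)\le1+\gamma$.
  If $I_{s,t}\ne I'_{s,t}$, then either $w\in W_2$ or one of $w^\pm$ is counted in $A^*$.
  The total weight of such common words is at most $A(W_2)+4A^*/\beta=O(\gamma)$.
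  Thus $\lVert I\rVert_*^2\le1+O(\gamma)$ and $\lVert I-I'\rVert_*^2=O(\gamma)$.
  By the triangle inequality,
  \begin{equation}\label{eq:G}
    \av\lVert G_{s,t}\rVert^2\le1+O(\sqrt\gamma),
    \qquad
    \av\lVert G_{s,t}-G'_{s,t}\rVert^2=O(\gamma).
  \end{equation}

  Write $F^-(w):=F(w^-)$.
  The $B$-conditional mean of $G_{s,t}$ given $w^-$ is at least $(1-\gamma)F^-_{s,t}$,
  because shifts have probability at least $1-\gamma$.
  Therefore
  \[
    \lVert G_{s,t}-F^-_{s,t}\rVert^2
    \le
    \lVert G_{s,t}\rVert^2-(1-2\gamma)\lVert F_{s,t}\rVert^2,
  \]
  and \eqref{eq:F}--\eqref{eq:G} give
  \begin{equation}\label{eq:GF}
    \av\lVert G_{s,t}-F^-_{s,t}\rVert^2=O(\sqrt\gamma).
  \end{equation}

  \emph{Step 3: $\kappa$ transitions.}
  Let $\Gamma F(v)$ be the $B$-conditional mean of $F^-$ given $w^+=v$.
  The operator $\Gamma$ is a contraction of $L^2(B)$.
  Each application of it removes the dependence on one more bit,
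  so $\Gamma^\kappa F$ is constant for every $F$.

  The conditional mean of $G'_{s,t}$ given $w^+=v$ equals $F_{s+1,t+1}(v)$ for $v\ne v_0$.
  For $v=v_0$ it lies between 0 and $F_{s+1,t+1}(v_0)$.
  So \eqref{eq:single}--\eqref{eq:GF} imply
  \[
    \av\lVert F_{s+1,t+1}-\Gamma F_{s,t}\rVert^2=O(\sqrt\gamma).
  \]
  For $s,t\ge\kappa$, the distance from $F_{s,t}$
  to the constant $\Gamma^\kappa F_{s-\kappa,t-\kappa}$
  is at most the sum of $\kappa$ of these one-step errors.
  Using the Cauchy--Schwarz inequality, and \eqref{eq:single} for the remaining $(s,t)$,
  we obtain $\av\Var_BF_{s,t}=O(\kappa^2\sqrt\gamma)$.

  As $0\le F_{s,t}\le\mu/B$, the $B$-mean of $F_{s,t}$ belongs to $[0,1]$.
  Consequently,
  \[
    \lVert F_{s,t}-1\rVert^2\le1-\lVert F_{s,t}\rVert^2+2\Var_BF_{s,t}.
  \]
  Together with \eqref{eq:F} and \eqref{eq:GF},
  this shows that $\lVert G_{s,t}-1\rVert=O(\kappa\gamma^{1/4})=O(L^{-1/4})$ for some $(s,t)$.
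  Finally, $\mu(w)\ge B(w)G_{s,t}(w)$ and $\sum_w\mu(w)\le1$, so that
  \[
    \sum_w\lvert\mu(w)-B(w)\rvert
    \le2\sum_w\max(B(w)-\mu(w),0)
    \le2\lVert G_{s,t}-1\rVert.
    \qedhere
  \]
\end{proof}

\subsection*{A single path}

Let $P$ be Markov of an admissible order $k$,
and let $\kappa$ be one of the $O(L)$ possible values of $\kappa(k,\theta)$.
The words $X_t:=(z_{t+1},\dots,z_{t+\kappa})$, $0\le t\le N':=N-\kappa$,
form a Markov chain, which we continue beyond time $N'$.
Let $\Pi$ be its transition matrix,
and let $\pi(x)$ be the probability that the state $x$ is followed by the bit 1.
Set $S:=NL^{-10}$ and
\[
  K(v):=\sum_{t\ge0}\frac1S\Bigl(1-\frac1S\Bigr)^t\,\Pi^t(v,\cdot).
\]
This is the distribution of the state at a geometric time after starting from $v$.
Call $v$ \emph{$\theta$-regular} if
\[
  \sum_xK(v)(x)\,\lvert\pi(x)-\theta\rvert\le L^{-1/5}.
\]
Let $\hat\theta:=N_1/N$.
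Let $\mathcal{A}_\kappa$ be the event that $\hat\theta\in[\beta,1-\beta]$,
$\kappa(k,\hat\theta)=\kappa$, and $z$ does not fail at order $k$.

On $\mathcal{A}_\kappa$ distant stretches of the trajectory intersect,
and this will replace a mixing assumption.
That intersections force mixing is known for reversible chains \cite{Peres}.
Our use of entropy to control the changes of $K(X_t)$
is in the spirit of \cite{Benjamini}.

\begin{lemma}\label{lem:regular}
  Let $\sigma_0$ be uniform on $\{0,\dots,N'-1\}$ and independent of the chain.
  Then
  \[
    \Prob(\mathcal{A}_\kappa\text{ holds and $X_{\sigma_0}$ is not $\hat\theta$-regular})
    =O(L^{-3}).
  \]
\end{lemma}

\begin{proof}
  \emph{Step 1: $K(X_t)$ changes little on most blocks.}
  The \emph{blocks} are the intervals $[t,t+T]\subseteq[0,N']$ with $t$ a multiple of $T$.
  A block is \emph{bad} if $\lVert K(X_{t+u})-K(X_t)\rVert_1>L^{-10}$ for some $0\le u\le T$.
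  The probability vectors
  \[
    D_u:=K(X_{t+u})\Pi^{T-u},\qquad u=0,\dots,T,
  \]
  form a martingale.
  By the definition of $K$, the vector $K(X_{t+u})$ is a mixture
  in which $D_u$ has weight at least $1-T/S$.
  Hence $\lVert D_u-K(X_{t+u})\rVert_1\le2T/S$,
  and the concavity of entropy gives $H(D_0)\le H(K(X_t))+\kappa T/S$.
  Since $4T/S\le L^{-10}/2$,
  Doob's and Pinsker's inequalities bound the probability that the block is bad by
  \begin{align*}
    4L^{20}\,\E\lVert D_T-D_0\rVert_1^2
    &\le8L^{20}\,\E\KL(D_T\,\|\,D_0)
    =8L^{20}\,\E\bigl(H(D_0)-H(D_T)\bigr)\\
    &\le8L^{20}\bigl(\E H(K(X_t))-\E H(K(X_{t+T}))+\kappa T/S\bigr).
  \end{align*}
  The entropies lie in $[0,\kappa]$ and telescope when we sum over the blocks.
  So the expected fraction of $[0,N']$ covered by bad blocks
  is $O(L^{20}\kappa T/S)=O(L^{-10})$.

  \emph{Step 2: extracting independent paths.}
  Let $n:=2\lceil L^7\rceil$.
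  For $i=1,\dots,n$, obtain $\tau_i$ by adding to $\sigma_{i-1}$
  an independent geometric time distributed as in the definition of $K$,
  and set $\sigma_i:=\tau_i+4T$.
  Each $\sigma_i$ is independent of the chain
  and takes each value with probability at most $1/N'$.
  Also, $\E(\sigma_n-\sigma_0)=O(nS)$.
  So, outside an event of probability $O(nL^{-10})=O(L^{-3})$,
  all of $\sigma_0,\dots,\sigma_n$ lie in blocks that are not bad.

  Set $v_0:=X_{\sigma_0}$.
  On $\mathcal{A}_\kappa$, the blocks containing $\sigma_0$ and $\sigma_i$, $i\ge1$,
  correspond to disjoint substrings of $z$ and so have a common state.
  If neither is bad, then
  \begin{equation}\label{eq:close}
    \lVert K(X_{\sigma_i})-K(v_0)\rVert_1\le4L^{-10}.
  \end{equation}

  Consider the auxiliary chain that at each step
  jumps to $v_0$ with probability $1/S$ and otherwise moves according to $\Pi$.
  It has $K(v_0)$ as a stationary distribution.
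  Given the history up to time $\sigma_{i-1}$,
  the state $X_{\tau_i}$ has distribution $K(X_{\sigma_{i-1}})$.
  By successive maximal couplings we construct paths $Y^1,\dots,Y^n$
  that, given $v_0$, are independent stationary paths of the auxiliary chain,
  and such that the conditional probability of
  $Y^i\ne(X_{\tau_i},\dots,X_{\tau_i+T})$ is at most
  \[
    \lVert K(X_{\sigma_{i-1}})-K(v_0)\rVert_1+T/S.
  \]
  The probability that some coupling fails at a step where \eqref{eq:close} holds
  is $O(nL^{-10})$.
  Therefore, on $\mathcal{A}_\kappa$ and outside an event of probability $O(L^{-3})$,
  the $Y^i$ are disjoint substrings of $z$,
  and all pairs $(Y^{2i-1},Y^{2i})$ are $\hat\theta$-typical.

  \emph{Step 3: applying Lemma~\ref{lem:rigidity}.}
  Condition on $v_0$ and fix $\theta\in[\beta,1-\beta]$ with $\kappa(k,\theta)=\kappa$.
  Let $\mu$ refer to the auxiliary chain.
  Since $(1-\theta)B(x1)=\theta B(x0)$,
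  \[
    \sum_xK(v_0)(x)\,\lvert\pi(x)-\theta\rvert
    \le\sum_w\lvert\mu(w)-B(w)\rvert+\frac2S.
  \]
  If $v_0$ is not $\theta$-regular,
  Lemma~\ref{lem:rigidity} therefore shows
  that each pair is $\theta$-typical with probability less than $1-\gamma$.
  A union bound over the possible values of $\hat\theta$
  adds at most $(N+1)(1-\gamma)^{n/2}\le(N+1)e^{-L^2}$ to the probability of error.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  As $\ln\ELB_P\le NH(\hat\theta)$,
  the event in the theorem implies $\hat\theta\in[\beta,1-\beta]$.
  It also implies that $z$ does not fail at order $k$.
  So it suffices to show, for each of the $O(L)$ values of $\kappa$, that
  \begin{equation}\label{eq:goal}
    P(\mathcal{A}_\kappa\text{ and }\ln\ELB_P\ge\delta N)=O(L^{-3}).
  \end{equation}

  Set $h(x):=H(\pi(x))$ and $g(v):=\sum_xK(v)(x)h(x)$.
  All sums over $t$ below are over $0\le t<N'$.
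  We have $\ln P(z)\le\sum_t\ln\Pi(X_t,X_{t+1})$.
  The right-hand side differs from $-\sum_th(X_t)$
  by a martingale with second moment $O(N)$.

  The definition of $K$ gives $h-g=(S-1)(g-\Pi g)$.
  In particular, $\lvert g-\Pi g\rvert\le1/(S-1)$, and
  \[
    \sum_t(h-g)(X_t)
    =
    (S-1)\Bigl(g(X_0)-g(X_{N'})+\sum_t\bigl(g(X_{t+1})-\Pi g(X_t)\bigr)\Bigr).
  \]
  The last sum is a martingale whose second moment is
  \[
    \sum_t\E\bigl(g(X_{t+1})^2-(\Pi g(X_t))^2\bigr)\le1+\frac{2N}{S-1}.
  \]
  So $\sum_t(h-g)(X_t)$ has second moment $O(SN)$.
  By Chebyshev's inequality, outside an event of probability $O(L^{-10})$,
  \begin{equation}\label{eq:likelihood}
    \ln P(z)\le-\sum_tg(X_t)+\delta N/2.
  \end{equation}

  By concavity, $H(p)\ge H(\theta)-\lvert p-\theta\rvert/\beta$
  for $\theta\in[\beta,1-\beta]$.
  Hence $g(v)\ge H(\theta)-o(1)$ for $\theta$-regular $v$.
  By Lemma~\ref{lem:regular} and Markov's inequality,
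  on $\mathcal{A}_\kappa$ and outside an event of probability $O(L^{-3})$,
  all but a fraction $\delta/4$ of the $X_t$ are $\hat\theta$-regular.
  Then $\sum_tg(X_t)\ge N(H(\hat\theta)-\delta/4)$,
  and \eqref{eq:likelihood} gives
  \[
    \ln\ELB_P\le NH(\hat\theta)+\ln P(z)\le3\delta N/4.
  \]
  This proves \eqref{eq:goal}.
\end{proof}

\begin{corollary}\label{cor:minimax}
  Fix $\delta\in(0,\ln2)$.
  For all large $N$ and all $k$ with $N^{1+\delta}\le2^k\le N^2/(\ln N)^{101}$,
  \[
    \frac{N^22^{-k}}{(\ln N)^{101}}\le\gep(k,\delta)\le N^22^{-k}.
  \]
  One e-variable attains the lower bound for all these $k$.
\end{corollary}

\begin{proof}
  For the upper bound, choose $\epsilon$ in Proposition~\ref{prop:limit} so that $d>\delta$.
  For the lower bound, construct $R$ with $\delta/2$ in place of $\delta$;
  then $r_k=N^22^{-k}L^{-100}$.
  Let $\mep(P)\ge\delta N$.
  Since $\ln\ELB_P\le N\ln2$,
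  \eqref{eq:ELB} gives $P(\ln\ELB_P\ge\delta N/2)\ge\delta/2$.
  By Theorem~\ref{thm:main} and the bounds $R\ge1/2$ and $r_k\ge L$,
  \[
    \ep_P(R)\ge(\delta/2-1/L)r_k-\ln2\ge r_k/L.
    \qedhere
  \]
\end{proof}

\section{The quasi-universal e-variable}
\label{sec:quasi}

Let $Q_j$ be the uniform mixture of the Markov measures of order $j$:
the first $j$ bits are uniform,
and the $2^j$ transition probabilities are independent and uniform on $[0,1]$.
For $v\in\{0,1\}^j$ let $n_{v0}$ and $n_{v1}$
count the occurrences of $v0$ and $v1$ in $z$,
and call $n_v:=n_{v0}+n_{v1}$ the number of \emph{visits} to the context $v$.
Then
\begin{equation}\label{eq:Lambda}
  \Lambda_j:=\frac{Q_j(z)}{U(z)}
  =\prod_v\frac{2^{n_v}}{(n_v+1)\binom{n_v}{n_{v1}}}.
\end{equation}
Fix positive weights $w_1\ge w_2\ge\cdots$ with sum 1 such that
\begin{equation}\label{eq:weights}
  \inf_jw_{2j}/w_j>0.
\end{equation}
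This covers Rissanen's weights \cite{Rissanen}, which are the ones discussed in \cite{Vovk},
and all power laws.
The quasi-universal e-variable is $E_Q$ of \eqref{eq:optimal}
for $Q:=\sum_jw_jQ_j$.

For low orders it performs well.
If $P$ is Markov of order $k$, then $P(z)\le\prod_v\binom{n_v}{n_{v1}}^{-1}$, and so
\[
  E_Q\ge\ELB_Q\ge w_k2^{-k}(1+N2^{-k})^{-2^k}\,\ELB_P.
\]
Thus it loses only $o(N)$ of the maximum e-power when $2^k=o(N)$.
For higher orders it can fail completely.

\begin{theorem}\label{thm:quasi}
  Fix $c\in(1,2)$, nonincreasing weights satisfying \eqref{eq:weights},
  and $\epsilon>0$ that is sufficiently small in terms of $c$.
  Let $k:=\lceil c\log N\rceil$, and define $\bar P$ as in Sect.~\ref{sec:limit}.
  Then, for every $\alpha>0$,
  \[
    \bar P(E_Q>1+\alpha)\to0\qquad(N\to\infty).
  \]
\end{theorem}

So for all but a vanishing fraction of the functions $f$,
the quasi-universal e-variable finds no evidence against exchangeability under $P_f$.
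In contrast, take $\delta<\min(d,c-1)$ in the construction of $R$.
Proposition~\ref{prop:limit} and Theorem~\ref{thm:main} then give
$\ln R\ge N^{2-c-o(1)}$ with $P_f$-probability tending to 1, for every $f$.

The reason for the failure is that the uniform prior bets too much.
At the second visit to a context it multiplies $\Lambda_j$
by $4/3$ if the earlier continuation is repeated and by $2/3$ otherwise.
When the bias is small, this bet has negative expected logarithm.
We will also use the fact that $Q_j(z)=U(z)$ when no context is repeated,
which was exploited for the Jeffreys mixture by Csisz\'ar and Shields \cite{Csiszar}.

\begin{proof}
  Set $\eta:=(c-1)/3$.
  ``With high probability'' means with $\bar P$-probability tending to 1.
  We bound $\Lambda_j$ in three ranges of $j$,
  and then bound the denominator in \eqref{eq:optimal}.
  We use the standard estimate \cite[Lemma~17.5.1]{Cover}
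  \begin{equation}\label{eq:binomial}
    \binom ni\ge e^{nH(i/n)}/\sqrt{2n},\qquad n\ge1.
  \end{equation}

  \emph{Low orders: $1\le2^j\le N^{1-\eta}$.}
  Here we include $j=0$.
  Let $Z_1,\dots,Z_n$, $n:=N-j$, be the substrings of $z$ of length $j+1$.
  Set $\zeta_{s,t}:=\one\{Z_s=Z_t\}-2^{-j-1}$.
  Pearson's statistic for their uniformity is
  \[
    \chi_j
    :=\sum_{u\in\{0,1\}^{j+1}}\frac{(n_u-n2^{-j-1})^2}{n2^{-j-1}}
    =2^{j+1}-1+\frac{2^{j+2}}{n}\sum_{s<t}\zeta_{s,t}.
  \]
  Consider the terms $\E\zeta_{s,t}\zeta_{s',t'}$ of the second moment of the last sum.
  Under $U$, a term vanishes if one of the four substrings is disjoint from the other three.
  The remaining $O(N^2(j+1)^2)$ terms are at most $2^{-j}$ each.

  We compare $\bar P$ with $U$ term by term.
  If one substring starts at distance at least $4t_0$ from the other three,
  the term is $O(N^{-10})$ under every $P_f$,
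  by Lemma~\ref{lem:mixing} and because $j+1\le k$.
  In each of the other $O(N^2t_0^2)$ terms,
  the substrings lie in one stretch of length $O(t_0)$,
  or in two such stretches separated by a gap of at least $2t_0$.
  Up to an error $O(N^{-10})$, we can generate the stretches independently given $f$.
  They are then uniform until an argument of $f$ is repeated,
  which has probability $O(t_0^22^{-k})$.
  Altogether,
  \[
    \E_{\bar P}\Bigl(\sum_{s<t}\zeta_{s,t}\Bigr)^2
    =O\bigl(N^2((j+1)^22^{-j}+N^{-1})\bigr).
  \]
  By Chebyshev's inequality and a union bound,
  with high probability $\chi_j\le2^j\sqrt L$ for all $j$ in this range.

  On this event at least half of the contexts have $n_v\ge n2^{-j-1}\ge N^\eta/4$.
  The chain rule, and the bound of the Kullback--Leibler divergence
  by the $\chi^2$ divergence, give
  $\sum_vn_v(\ln2-H(n_{v1}/n_v))\le\chi_j$.
  By \eqref{eq:Lambda} and \eqref{eq:binomial},
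  \[
    \ln\Lambda_j\le\chi_j+\frac12\sum_v\ln\frac{2}{n_v+1}\le-\Omega(2^jL).
  \]
  For $j=0$ the same event and \eqref{eq:binomial} also give
  \begin{equation}\label{eq:level}
    U(t_E^{-1}(N_1))\ge e^{-\sqrt L}/\sqrt{2N}.
  \end{equation}

  \emph{Intermediate orders: $N^{1-\eta}<2^j<N^{1+\eta}$.}
  When $z$ is read from left to right,
  a visit to $v$ multiplies $\Lambda_j$ by $1+y$ or $1-y$,
  according as the next bit is 1 or 0.
  Here $y:=(n_{v1}-n_{v0})/(n_v+2)$ is computed from the earlier visits.
  Under $U$ the conditional mean of the logarithm of this factor is $\frac12\ln(1-y^2)\le0$,
  and $\lvert y\rvert=1/3$ at a second visit.
  Considering only $\lfloor(N-1)/j\rfloor$ disjoint contexts,
  we see that the expected number of second visits is
  $\Omega(\min(2^j,N^22^{-j}/j^2))$.
  So $\E_U\ln\Lambda_j\le-\Omega(N^{1-\eta}/L^2)$.

  By \eqref{eq:Lambda}, changing one bit changes $\ln\Lambda_j$ by $O(L^2)$.
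  Its variance under $U$ is therefore $O(NL^4)$, by the Efron--Stein inequality.
  We can couple $\bar P$ with $U$ so that the two sequences differ only at stale steps.
  By Lemma~\ref{lem:stale}, with high probability there are at most $LN^{1-3\eta}$ of these.
  As $\eta<1/3$, with high probability
  $\ln\Lambda_j\le-\sqrt N$ for all $j$ in this range.

  \emph{High orders: $j\ge j_0:=\lceil(1+\eta)\log N\rceil$.}
  Set $m:=\lceil4/\eta\rceil$, and let $\epsilon$ be so small that
  \[
    \epsilon\le\frac{1}{16(m+2)},
    \qquad
    (1/2+\epsilon)^{1+\eta}\le2^{-1-\eta/2}.
  \]
  The estimates in this range hold under every $P_f$.
  Each bit has conditional probability at most $1/2+\epsilon$,
  and $(1/2+\epsilon)^{j_0}\le N^{-1-\eta/2}$.
  So the probability that a word of length $j_0$ is repeated at a distance less than $3t_0$
  is $O(t_0N^{-\eta/2})$.
  The probability that such a word has $m+1$ disjoint occurrences
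  is at most $N^{m+1}N^{-m(1+\eta/2)}\le1/N$.
  With high probability, therefore, there are no such close repetitions,
  and no context of length at least $j_0$ has more than $m$ visits.

  As long as no context has had more than $m$ visits,
  either $y=0$ or $\lvert y\rvert\ge1/(m+2)$.
  The conditional mean of the square root of the next factor is then at most
  \[
    \frac{\sqrt{1+y}+\sqrt{1-y}}{2}+\epsilon\bigl\lvert\sqrt{1+y}-\sqrt{1-y}\bigr\rvert
    \le1-\frac{y^2}{8}+2\epsilon\lvert y\rvert\le1.
  \]
  At a second visit it is at most $1-1/144$.
  Let $s_j$ be the number of second visits to contexts of length $j$.
  Stopping when some context exceeds $m$ visits, we obtain
  \begin{equation}\label{eq:super}
    \E\bigl[\Lambda_j^{1/2}e^{s_j/144}\,\one\{\max\nolimits_vn_v\le m\}\bigr]\le1.
  \end{equation}

  For $j\ge k$, two independent words of length $j$ from $P_f$
  coincide exactly when their first $k$ bits and their noise bits do.
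  This has probability $2^{-k}\rho^{j-k}$, where $\rho:=1/2+2\epsilon^2$.
  Set $\lambda_j:=N^22^{-k}\rho^{j-k}$.
  Let $j_1$ be the largest $j\ge k$ with $\lambda_j\ge L^{10}$,
  and let $j_2$ be the smallest with $\lambda_j\le1/L$.
  Then $j_1-k=\Theta(L)$ and $j_2-j_1=O(\ln L)$.
  With high probability the following three statements hold.
  \begin{itemize}
  \item
    $\Lambda_j\le1/N$ for $j_0\le j\le j_1$.
    Take $\Theta(N/t_0)$ contexts of length $j_1$ at spacing $3t_0$.
    By Lemma~\ref{lem:mixing} we may treat them as independent.
    The number of coinciding pairs among them has mean $\Omega(\lambda_{j_1}/t_0^2)=\Omega(L^4)$.
    Its variance is at most a constant times its mean,
    since each word has probability at most $1/N$.
    Each such pair gives a coinciding pair of contexts of length $j$,
    and one context accounts for at most $m^2$ pairs.
    So with high probability $s_j\ge L^2$ for all these $j$,
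    and \eqref{eq:super} applies.
  \item
    $\Lambda_j\le(\ln L)^3$ for $j_1<j<j_2$.
    This follows from \eqref{eq:super} and a union bound over $O(\ln L)$ orders.
  \item
    $\Lambda_j=1$ for $j\ge j_2$.
    Close repetitions have been excluded,
    and the expected number of other repetitions of length $j_2$ is at most $\lambda_{j_2}$.
  \end{itemize}

  \emph{Normalization.}
  Let $\bar w:=\sum_{j\ge j_1}w_j$.
  By \eqref{eq:weights}, $\bar w\ge j_1w_{2j_1}=\Omega(Lw_{j_1})$
  and $w_{j_1}\ge L^{-O(1)}$.
  The three ranges together show that, with high probability,
  \begin{equation}\label{eq:numerator}
    Q(z)/U(z)\le N^{-\Omega(1)}+O((\ln L)^4)w_{j_1}+\bar w=(1+o(1))\bar w.
  \end{equation}
  We have $Q\ge\bar wU$ on the sequences without a repeated word of length $j_1$.
  Condition on the at most $2j_1$ bits involved in a given repetition.
  The other bits have any prescribed sum with $U$-probability $O(N^{-1/2})$.
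  So, within a level set of $t_E$,
  the sequences with such a repetition have $U$-measure $O(N^22^{-j_1}N^{-1/2})$.
  Moreover,
  \[
    N^22^{-j_1}=\lambda_{j_1}(2\rho)^{k-j_1}\le N^{-\Omega(1)},
  \]
  because $\lambda_{j_1}\le2L^{10}$ and $2\rho>1$.
  In view of \eqref{eq:level}, with high probability
  \[
    Q(t_E^{-1}(N_1))\ge(1-o(1))\,\bar w\,U(t_E^{-1}(N_1)).
  \]
  Together with \eqref{eq:optimal} and \eqref{eq:numerator},
  this gives $E_Q\le1+o(1)$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

For binary Markov alternatives whose maximum e-power is linear in $N$,
the quasi-universal e-variable reaches orders up to about $\log N$.
This can be improved by a factor of 2 and no more.
Between the two thresholds,
the e-power that can be guaranteed is, up to logarithmic factors,
the number $N^22^{-k}$ of repetitions expected from a fair coin.
Time homogeneity cannot be dropped:
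every point mass is an inhomogeneous Markov measure,
and $U$ is a mixture of point masses.

Our results are asymptotic,
and the large powers of $\ln N$ make $R$ unsuitable for realistic horizons.
We do not know whether the logarithmic factor in Corollary~\ref{cor:minimax} can be removed.
Nor do we know whether the same rate can be attained by a Bayes mixture
that includes priors concentrated near the IID measures.
Larger observation spaces and Markov null hypotheses also remain to be treated.

\begin{thebibliography}{99}

\bibitem{Benjamini}
I.~Benjamini, H.~Duminil-Copin, G.~Kozma, and A.~Yadin.
Disorder, entropy and harmonic functions.
\emph{Annals of Probability}, 43:2332--2373, 2015.

\bibitem{Boucheron}
S.~Boucheron, G.~Lugosi, and P.~Massart.
\emph{Concentration Inequalities}.
Oxford University Press, 2013.

\bibitem{Cherapanamjeri}
Y.~Cherapanamjeri and P.~L. Bartlett.
Testing symmetric Markov chains without hitting.
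In \emph{Conference on Learning Theory}, 2019.

\bibitem{Cover}
T.~M. Cover and J.~A. Thomas.
\emph{Elements of Information Theory}.
Wiley, second edition, 2006.

\bibitem{Csiszar}
I.~Csisz\'ar and P.~C. Shields.
The consistency of the BIC Markov order estimator.
\emph{Annals of Statistics}, 28:1601--1619, 2000.

\bibitem{Daskalakis}
C.~Daskalakis, N.~Dikkala, and N.~Gravin.
Testing symmetric Markov chains from a single trajectory.
In \emph{Conference on Learning Theory}, 2018.

\bibitem{Goldreich}
O.~Goldreich and D.~Ron.
On testing expansion in bounded-degree graphs.
Electronic Colloquium on Computational Complexity, Report TR00-020, 2000.

\bibitem{Golomb}
S.~W. Golomb.
\emph{Shift Register Sequences}.
Holden-Day, 1967.

\bibitem{Good}
I.~J. Good.
The serial test for sampling numbers and other tests for randomness.
\emph{Proceedings of the Cambridge Philosophical Society}, 49:276--284, 1953.

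\bibitem{McDiarmid}
C.~McDiarmid and B.~Reed.
Concentration for self-bounding functions and an inequality of Talagrand.
\emph{Random Structures and Algorithms}, 29:549--557, 2006.

\bibitem{Paninski}
L.~Paninski.
A coincidence-based test for uniformity given very sparsely sampled discrete data.
\emph{IEEE Transactions on Information Theory}, 54:4750--4755, 2008.

\bibitem{Peres}
Y.~Peres, T.~Sauerwald, P.~Sousi, and A.~Stauffer.
Intersection and mixing times for reversible chains.
\emph{Electronic Journal of Probability}, 22, 2017.

\bibitem{Ramdas}
A.~Ramdas, J.~Ruf, M.~Larsson, and W.~M. Koolen.
Testing exchangeability: Fork-convexity, supermartingales and e-processes.
\emph{International Journal of Approximate Reasoning}, 141:83--109, 2022.

\bibitem{Rissanen}
J.~Rissanen.
A universal prior for integers and estimation by minimum description length.
\emph{Annals of Statistics}, 11:416--431, 1983.

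\bibitem{Ryabko}
B.~Ryabko and J.~Astola.
Universal codes as a basis for time series testing.
\emph{Statistical Methodology}, 3:375--397, 2006.

\bibitem{Vovk}
V.~Vovk.
Testing exchangeability in the batch mode with e-values and Markov alternatives.
arXiv:2305.05284, May 2023.

\bibitem{Wolfer}
G.~Wolfer and A.~Kontorovich.
Minimax testing of identity to a reference ergodic Markov chain.
arXiv:1902.00080, 2019.

\end{thebibliography}
\end{document}
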